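\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\bbB}{\mathbb B}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbK}{\mathbb K}
\newcommand{\bbW}{\mathbb W}
\newcommand{\bbX}{\mathbb X}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\bb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Hom}{\mathrm{Hom}}

\begin{document}

\title[No reduction to the Mal'tsev case in counting logic]
{A three-element CSP that counting logic cannot reduce to a finite Mal'tsev template}
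\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I add one binary relation to a three-element template that Willard used against
the algorithm of Feder, Kinne and Rafiey. The resulting CSP is still tractable,
but no reduction definable in fixed-point logic with counting takes it to the CSP
of a finite template with a Mal'tsev polymorphism, or with few subpowers. A bounded
number of rounds of queries to finitely many such CSPs, and to matrix rank over any
fields, does not help. It follows that first-order logic with rank is strictly
weaker than fixed-point logic with rank on unordered finite structures.
\end{abstract}

\maketitle

\section{The reduction to the Mal'tsev case}

In 2017, Feder, Kinne and Rafiey \cite{fkr} proposed to solve every digraph
homomorphism problem with a weak near unanimity (WNU) polymorphism according to the
following plan.
\begin{enumerate}
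\item Enforce local consistency, obtaining a list of values for each vertex.
\item Delete values until the remaining instance has a multi-sorted Mal'tsev
polymorphism.
\item Finish with an algorithm for the Mal'tsev case, such as \cite{bd}.
\end{enumerate}
Willard \cite{wil} showed that their rule for step (2) can destroy every solution.
His second example has domain $A=\{0,1,2\}$ and relations
\begin{align*}
R_1&=\{(u,v,w)\in(\bbZ_2)^3: u+v+w=0\}\cup\{(2,2,2)\},\\
R_2&=\{(u,v,w)\in(\bbZ_2)^3: u+v+w=1\}\cup\{(2,2,2)\},\\
E&=A^2\setminus\{(2,2)\}.
\end{align*}
They are preserved by the ternary WNU $\phi$ which is $x+y+z$ on $\{0,1\}$, sends
$(2,2,2)$ to $2$, and otherwise returns the argument from $\{0,1\}$ that cyclically
follows a $2$.

Willard ends by asking how an algorithm could tell which list to shrink. For his
template there is an easy answer: ask the Mal'tsev solver, in a single round of
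queries (see Section~\ref{sec-disc}). So his examples leave a broader question open.
\emph{Can every CSP with a WNU polymorphism be reduced to the Mal'tsev case by some
other method, perhaps one that consults the Mal'tsev solver in a few preliminary
rounds?}

Some restriction on the method is needed, since these problems are in P
\cite{bul,zhuk}. I will allow anything definable in fixed-point logic with counting
(FPC). This includes every level of local consistency, Datalog reductions \cite{do},
the splitting into components discussed by Willard, and linear programming
\cite{adh}. The method may use negation and may build entirely new instances. It may
not rely on an ordering of the input.

The answer is no, already for Willard's operation $\phi$. Let
\[
T=A^2\setminus\{(2,1)\}\qquad\text{and}\qquad \bbW=\langle A;R_1,R_2,E,T\rangle .
\]
The operation $\phi$ preserves $\{0,2\}$ and takes the value $2$ only at $(2,2,2)$.
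Hence it preserves $T$, and $\CSP(\bbW)$ is tractable.

An operation is a \emph{cube operation} if, for some $r\ge2$, its arguments are
indexed by the nonempty sets $S\subseteq\{1,\dots,r\}$ and the following holds for
each $l\le r$: putting $y$ in the positions $S\ni l$ and $x$ in the others gives $x$.
Mal'tsev operations are the case $r=2$. A finite template has few subpowers iff it
has a cube polymorphism \cite{bimmvw}. The next definition equips infinitary counting
logic with solvers for such templates, and with linear algebra.

\begin{df}
Let $\cC$ be a finite set of cube operations, each on a finite set. The formulas of
$L^k(\cC)$ use at most $k$ variables. They are built from atomic formulas by negation,
possibly infinite conjunctions, counting quantifiers $\exists^{\ge m}$, and two kinds
of \emph{calls}. In a call, $I$ is a finite set and $\bar y_1,\bar y_2,\dots$ are
disjoint $\ell$-tuples of distinct variables, which become bound. Other free variables
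act as parameters. Let $X$ be the universe of the input.
\begin{enumerate}
\item[(a)] \emph{CSP call.} Let $\bbB$ be a template with a polymorphism in $\cC$. For
each $s$-ary relation $R$ of $\bbB$ and each $\bar\imath\in I^s$, take a formula
$\psi_{R,\bar\imath}(\bar y_1,\dots,\bar y_s)$. Form the instance of $\CSP(\bbB)$ on
$X^\ell\times I$ which has the constraint $R((\bar p_1,i_1),\dots,(\bar p_s,i_s))$ iff
$\psi_{R,\bar\imath}(\bar p_1,\dots,\bar p_s)$ holds. The call says that this instance
has a solution.
\item[(b)] \emph{Rank call.} Let $\bbK$ be a field. Take formulas
$\psi_{\lambda,i_1,i_2}(\bar y_1,\bar y_2)$ for $i_1,i_2\in I$ and finitely many
$\lambda\in\bbK$. Form the square matrix indexed by $X^\ell\times I$ whose entry at
$((\bar p_1,i_1),(\bar p_2,i_2))$ is the sum of those $\lambda$ for which
$\psi_{\lambda,i_1,i_2}(\bar p_1,\bar p_2)$ holds. The call says that this matrix has
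a specified rank.
\end{enumerate}
The \emph{depth} of a formula is its nesting depth of calls, where rank calls in
characteristic other than $2$ are not counted.
\end{df}

Thus depth $d$ allows $d$ rounds, any number of queries in each round, and any amount
of FPC computation between rounds. Multi-sorted Mal'tsev instances with lists and
arities of bounded size are included: pass to the product of the finitely many
Mal'tsev operations on such lists.

\begin{thm}\label{main}
Let $\cC$ be a finite set of cube operations on finite sets, and let $k\ge1$. There is
a constant $C$ such that for every $d\ge0$ there exist instances $\bbX,\bbX'$ of
$\CSP(\bbW)$, on the same set of at most $C^{d+1}$ elements, such that
\begin{enumerate}
\item $\bbX$ has a solution and $\bbX'$ does not.
\item $\bbX$ and $\bbX'$ satisfy the same sentences of $L^k(\cC)$ of depth at most $d$.
\end{enumerate}
\end{thm}

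So the number of rounds must grow at least logarithmically with the size of the
instance. In the following corollary, \emph{rank logic} is FPC extended by operators
for matrix rank over prime fields \cite{dghl}. The prime may depend on the input, as
in \cite{gp}.

\begin{cor}\label{cor}
\leavevmode
\begin{enumerate}
\item No FPC reduction takes $\CSP(\bbW)$ to the CSP of a finite template with few
subpowers. The same holds for $\Hom(\bbH)$, for some finite digraph $\bbH$ with a
ternary WNU polymorphism.
\item $\CSP(\bbW)$ is definable in rank logic, but every defining sentence has a rank
operator inside a fixed-point operator. In particular, first-order logic with rank is
strictly weaker than rank logic on the class of all finite structures.
\end{enumerate}
\end{cor}

Section~\ref{sec-proof} proves the theorem. Section~\ref{sec-disc} derives the
corollary and describes the limits of the result.

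\section{Proof of Theorem~\ref{main}}\label{sec-proof}

\subsection{Outline for CSP experts}

Let $M$ be a large power of $2$. I start from a sparse homogeneous linear system over
$\bbZ_M$ whose only solution modulo $2$ is zero. The two instances ask whether a given
unknown can equal $0$, and whether it can equal $M/2$. The relation $T$ lets an instance
of $\CSP(\bbW)$ determine the solution one binary digit at a time. Each digit takes a
Gaussian elimination whose equations depend on the earlier digits.

Translation by a suitable vector $\gamma$ is almost an isomorphism between the two
instances. It fails only at the equations that $\gamma$ violates. A counting quantifier
cannot detect this, because the violations can be kept away from the few elements under
inspection. A call, however, inspects the whole instance. To deceive it, I combine many
translations by a polymorphism of the called template, so that the violations cancel on
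every small set of equations. This costs only a bounded number of digits per round.

\subsection{Remarks on earlier work}

Lichter and Pago \cite{lp} refuted a conjecture of Dalmau and Opr\v sal \cite{do} by
giving a tractable seven-element template with no Datalog reduction to linear equations
over $\bbZ$. That template is itself Mal'tsev, so it does not bear on the present
question. The lower bounds for rank logic in \cite{gp,lic,dgl}, and for CSP quantifiers
in \cite{hel}, hold at every nesting depth. They choose a modulus or a domain size after
the sentence is given. Here the template is fixed, and its CSP \emph{is} definable once
the nesting is unbounded. Indeed, Zhuk \cite{zhuk26} has recently shown that every finite
WNU template is solved by repeatedly discarding values that fail a test made of arc
consistency and linear algebra over prime fields. Theorem~\ref{main} shows that this
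repetition cannot be traded for FPC preprocessing.

Several ingredients are borrowed. The use of large powers of $2$, the recursive spreading
of a violation, and the word \emph{blurrer} come from Lichter \cite{lic}. A similar
recursion underlies the designs of Buss and Pitassi \cite{bp}. Uniquely solvable but
locally flexible linear systems go back to the multipedes of Gurevich and Shelah
\cite{gs}. My instances express a singleton affine test, in the sense of
\cite{oc,zhuk26}, in the language of $\bbW$. What I add is that every cube operation on a
finite set yields a blurrer, and that blurring still works in a uniquely solvable system,
at a price which measures depth.

\subsection{The blurrers}\label{sec-blur}

Throughout, $M\ge2$ is a power of $2$. Its value is chosen at the end.

\begin{df}
Let $\cV$ be an idempotent variety and $\tau$ a positive integer. A \emph{blurrer of
weight $\tau$} for $\cV$ is an $m$-ary term $t$ together with a matrix $(\xi_{lj})$ of
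nonnegative integers with $m$ columns, such that every column sum is congruent to $\tau$
modulo $M$, and for every row $l$,
\[
\cV\models t(z_{\xi_{l1}},\dots,z_{\xi_{lm}})\approx z_0 .
\]
\end{df}

\begin{clm}\label{clm-cube}
If $\kappa$ is a cube operation on a finite set $B$, then the variety generated by
$\langle B,\kappa\rangle$ has a blurrer which, together with its weight, does not depend
on $M$.
\end{clm}

\begin{proof}
Let the arguments of $\kappa$ be indexed by the nonempty subsets of $\{1,\dots,r\}$. Let
$D$ be the free algebra on $z_0,z_1$ in this variety; it is finite. By Ramsey's theorem
there is a prime $q>|B|$ such that every colouring of the pairs from $\{0,\dots,q\}$ by
elements of $D$ has a monochromatic set of size $r+1$.

A finite idempotent algebra with a Taylor operation has a cyclic term of every prime arity
exceeding its size \cite{bk}. No projection satisfies the cube identities, so this applies
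to $\langle B,\kappa\rangle$ and gives a $q$-ary cyclic term $\sigma$.

Write $S(p,a)$ for the subalgebra of $D^p$ generated by the tuples in $\{z_0,z_1\}^p$ with
exactly $a$ entries $z_1$. For $1\le a\le q$, let $f_a=\sigma(z_1,\dots,z_1,z_0,\dots,z_0)$,
with $a$ copies of $z_1$. Applying $\sigma$ to the cyclic shifts of one generator shows that
$(f_a,\dots,f_a)\in S(q,a)$.

Colour the pair $i<j$ by $f_{j-i}$. Take a monochromatic set $i_0<\dots<i_r$, with colour
$f$, and put $\tau=i_r-i_0$. For $1\le s\le r$, the gaps in the sequence
$i_0,\dots,i_{s-1},i_r$ express $\tau$ as a sum of exactly $s$ numbers $a$ with $f_a=f$.

For nonempty $S\subseteq\{1,\dots,r\}$, let $g_S\in(D^q)^r$ have $l$th block $(f,\dots,f)$ if
$l\in S$, and $(z_0,\dots,z_0)$ otherwise. In an idempotent variety, a product of generating
sets generates the product. Hence $g_S\in S(qr,\tau)$ for every $S$. Applying $\kappa$ to
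these tuples gives $(z_0,\dots,z_0)\in S(qr,\tau)$. Write this tuple as a term $t$ applied
to generators, and take the subscripts of those generators as the columns of $\xi$.
\end{proof}

I also need blurrers for the variety of affine spaces over an algebraically closed field
$\bbK$. It suffices to give a polynomial $p(Z_1,Z_2,Z_3)$ whose monomials have degree
congruent to $\tau$ modulo $M$ and which satisfies
\begin{equation}\label{eq-p}
p(Z,1,1)=p(1,Z,1)=p(1,1,Z)=1 .
\end{equation}
Its coefficients then form the affine term $t$, and its exponent vectors form the columns
of $\xi$.

In characteristic $2$, take $p=Z_1Z_2+Z_1Z_3+Z_2Z_3$. This has weight $2$.

In any other characteristic, the group $\Omega$ of $M$th roots of unity has $M$ elements. Let
$p$ be the unique polynomial of degree less than $M$ in each variable such that, on
$\Omega^3$,
\[
p(\zeta_1,\zeta_2,\zeta_3)=\begin{cases}\zeta_2&\text{if }\zeta_2=\zeta_3,\\
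\zeta_1&\text{otherwise.}\end{cases}
\]
Uniqueness of interpolation gives \eqref{eq-p}. It also gives
$p(\zeta Z_1,\zeta Z_2,\zeta Z_3)=\zeta p(Z_1,Z_2,Z_3)$ for $\zeta\in\Omega$, so this blurrer
has weight $1$. Note that $p(\Omega^3)\subseteq\Omega$.

Fix these blurrers, and one for each member of $\cC$. From now on, let $r$ be the largest
number of rows among them, and let $2^\nu$ be the largest power of $2$ dividing one of their
weights. Put
\[
w=4k+1\qquad\text{and}\qquad n=w+r+1 .
\]
None of these numbers depends on $M$.

\subsection{The linear system}

The \emph{incidence graph} of a hypergraph $(V,\cE)$ is the bipartite graph joining each edge
to its vertices.

\begin{clm}\label{clm-sys}
There is a finite nonempty hypergraph $(V,\cE)$, with edges of size $n$ or $n+1$, such that
\begin{enumerate}
\item its incidence graph has no cycle of length at most $4w+10$;
\item the only map $V\to\bbZ_2$ with sum zero on every edge is the zero map.
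\end{enumerate}
\end{clm}

\begin{proof}
Take a finite $n$-regular graph of girth greater than $2w+5$, and regard its edges as unknowns
$y_1,\dots,y_m$. Each vertex of the graph gives a hyperedge, consisting of the $n$ incident
unknowns. Add a new unknown $y_0$ to one of these hyperedges. In this gadget, if all hyperedges
have sum zero modulo $2$, then adding the equations gives $y_0=0$.

Free groups are residually finite. So there is a finite group $V$ with elements $s_0,\dots,s_m$
in which no nonempty reduced word in the $s_i$ of length at most $4w+10$ is trivial. For each
$g\in V$, place a copy of the gadget with $y_i$ at $gs_i$. Every element of $V$ plays the role of
$y_0$ in some copy, which gives (2).

A cycle of length at most $4w+10$ in the incidence graph cannot stay within one copy. So it splits
into at least two maximal segments, each using the hyperedges of a single copy. Say the $j$th
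segment runs from $g_js_{a_j}$ to $g_js_{b_j}=g_{j+1}s_{a_{j+1}}$. Then $a_j\ne b_j$, and
$b_j\ne a_{j+1}$ because $g_j\ne g_{j+1}$. Thus $\prod_j s_{a_j}^{-1}s_{b_j}$ is a reduced word, no
longer than the cycle, which is trivial in $V$. This contradiction proves (1).
\end{proof}

Fix this hypergraph. Every vertex lies in an edge, and two edges share at most one vertex.
Consequently:
\begin{equation}\label{eq-free}
\text{if $\cK\subseteq\cE$, $|\cK|\le w$ and $e\in\cE\setminus\cK$, then }
\Bigl|e\setminus\bigcup\cK\Bigr|\ge r+1 .
\end{equation}
Let $\Gamma=(\bbZ_M)^V$. The \emph{defect} of $\gamma\in\Gamma$ is the map
$\partial\gamma:\cE\to\bbZ_M$ given by $\partial\gamma(e)=\sum_{y\in e}\gamma(y)$. Say that $\gamma$
\emph{solves} $e$ if $\partial\gamma(e)=0$. Fix also an edge $e_0$ and a vertex $x_0\in e_0$.

\subsection{The instances $\bbX_c$}

A \emph{box} is a set $Q=\prod_{y\in V}Q_y\subseteq\Gamma$ in which each $Q_y$ is a coset of a subgroup
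of $\bbZ_M$, and all $y$ with $Q_y\ne\bbZ_M$ lie in one edge. In particular $\Gamma$ is a box. For
$e\in\cE$ and $\bb\in(\bbZ_M)^e$, let $Q[\bb]$ be the box $\{\gamma:\gamma|_e=\bb\}$.

Let $X$ be the set of triples $(x,a,Q)$ with $x\in V$, $a\in\bbZ_M$ and $Q$ a box. Since $\bbZ_M$ has
fewer than $2M$ cosets of subgroups,
\begin{equation}\label{eq-size}
|X|\le |V|\,|\cE|\,(2M)^{n+2}.
\end{equation}
For $c\in\bbZ_M$, the instance $\bbX_c$ has universe $X$ and the following constraints, where $x$ and $a$
are arbitrary.
\begin{enumerate}
\item[(C1)] $R_1((x,a,Q),(x,a,Q'),(x,a,Q''))$, whenever $Q$ is the disjoint union of $Q'$ and $Q''$.
\item[(C2)] $R_2(v,v,v)$ for $v=(x,a,\Gamma)$.
\item[(C3)] $R_1(v,v,v)$ for $v=(x,a,Q[\bb])$ with $\bb\in(\bbZ_M)^e$, if $\bb$ has nonzero sum, or if
$x\in e$ and $b_x\ne a$.
\item[(C4)] $T((y,b_y,\Gamma),(x,a,Q[\bb]))$, whenever $\bb\in(\bbZ_M)^e$ and $y\in e$.
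\item[(C5)] $E(v,v)$ for the single element $v=(x_0,c,\Gamma)$.
\end{enumerate}
The constraints (C2), (C3) and (C5) forbid the values $0$, $1$ and $2$ respectively.

\begin{clm}\label{clm-sat}
$\bbX_c\to\bbW$ iff $c=0$.
\end{clm}

\begin{proof}
For $c=0$, send $(x,a,Q)$ to $2$ if $a\ne0$. Send $(x,0,Q)$ to $1$ if $0\in Q$, and to $0$ otherwise. This
satisfies (C1)--(C5).

Conversely, let $h:\bbX_c\to\bbW$. Every box is obtained from $\Gamma$ by repeated halving. So by (C1), for
each pair $(x,a)$, the values $h(x,a,Q)$ are either all $2$ or all in $\{0,1\}$. Call $(x,a)$ \emph{live} in
the second case. By (C5), $(x_0,c)$ is live. It therefore suffices to show, by induction on $j$, that
$a\in2^j\bbZ_M$ for all live pairs $(x,a)$.

Assume this for some $j$ with $2^j<M$. Fix a live pair $(x,a)$ and write $\mu(Q)=h(x,a,Q)\in\bbZ_2$. Put
$\mu_y(b)=\mu(\{\gamma:\gamma(y)=b\})$. By (C1) and (C2), for $y\in e$,
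\[
\mu_y(b)=\sum_{\bb\in(\bbZ_M)^e,\ b_y=b}\mu(Q[\bb])\qquad\text{and}\qquad\sum_b\mu_y(b)=1 .
\]
Suppose $\mu(Q[\bb])=1$. By (C3), $\bb$ has sum zero, and $b_x=a$ if $x\in e$. By (C4), every pair $(y,b_y)$ is
live, so all entries of $\bb$ lie in $2^j\bbZ_M$.

Let $\chi$ be the homomorphism from $2^j\bbZ_M$ onto $\bbZ_2$, and define
$\eta(y)=\sum_{b\in2^j\bbZ_M}\mu_y(b)\chi(b)$. For every edge $e$,
\[
\sum_{y\in e}\eta(y)=\sum_{\bb\,:\,\mu(Q[\bb])=1}\chi\Bigl(\sum_{y\in e}b_y\Bigr)=0 ,
\]
where $\bb$ ranges over $(\bbZ_M)^e$. So $\eta=0$ by Claim~\ref{clm-sys}. Using an edge through $x$, we see that
$\mu_x(b)=1$ exactly when $b=a$. Hence $\chi(a)=\eta(x)=0$, that is, $a\in2^{j+1}\bbZ_M$.
\end{proof}

The group $\Gamma$ acts on $X$ by
\[
\gamma\cdot(x,a,Q)=(x,\ a+\gamma(x),\ Q+\gamma).
\]
For each orbit, choose an edge containing $x$ and an edge containing all $y$ with $Q_y\ne\bbZ_M$. Call this set of
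at most two edges the \emph{frame} of each element of the orbit. The frame of a tuple is the union of the frames of
its entries. Note that $\gamma\cdot v$ depends only on the values of $\gamma$ on the edges in the frame of $v$.

\begin{clm}\label{clm-atom}
If $\gamma$ solves the edges in the frame of a tuple $\bar p$, then $\bar p$ satisfies the same atomic formulas in
$\bbX_c$ as $\gamma\cdot\bar p$ does in $\bbX_{c+\gamma(x_0)}$.
\end{clm}

\begin{proof}
Every $\gamma$ permutes the constraints of each of the types (C1), (C2) and (C4). It also takes (C5) for $c$ to (C5)
for $c+\gamma(x_0)$. If $\bb\in(\bbZ_M)^e$, then $e$ belongs to the frame of $(x,a,Q[\bb])$, and the condition in (C3)
is unchanged by any $\gamma$ that solves $e$.
\end{proof}

\subsection{Hiding a defect}

Let $\cV$ be one of the varieties of Section~\ref{sec-blur}. Let $(t,\xi)$ be its blurrer, with weight $\tau$ and
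$s\le r$ rows. Let $F$ be the free algebra in $\cV$ on generators $[\gamma]$, $\gamma\in\Gamma$. For
$\Delta\subseteq\Gamma$, write $\langle\Delta\rangle$ for the subalgebra generated by the corresponding generators.

The group $\Gamma$ acts on $F$ by translating the generators. Define a product on $F$ by letting $u\mapsto uu'$ be the
endomorphism that sends $[\gamma]$ to the translate of $u'$ by $\gamma$. For $U\subseteq V$, let $\gamma_U$ agree with
$\gamma$ on $U$ and vanish elsewhere, and let $\pi_U$ be the endomorphism $[\gamma]\mapsto[\gamma_U]$ of $F$. Checking on
generators shows that the product is associative, with identity $1=[0]$, and that
\begin{equation}\label{eq-prod}
\pi_U(uu')=\pi_U(u)\,\pi_U(u'),\qquad
\langle\Delta\rangle\langle\Delta'\rangle\subseteq\langle\Delta+\Delta'\rangle .
\end{equation}
By idempotence, $\langle\{0\}\rangle=\{1\}$. Define
\[
P(u_1,\dots,u_s)=t\Bigl(\prod_{l}u_l^{\xi_{l1}},\ \dots,\ \prod_{l}u_l^{\xi_{lm}}\Bigr).
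\]
Each $\pi_U$ commutes with $P$. By the blurrer identities, $P(u_1,\dots,u_s)=1$ whenever at most one argument differs
from $1$.

Fix a subgroup $H\le\bbZ_M$. For $Z\subseteq V$, identify $H^Z$ with the group of $H$-valued elements of $\Gamma$ that
vanish outside $Z$. Write $\one_y$ and $\one_e$ for the indicator functions of a vertex $y\in V$ and an edge $e\in\cE$.

\begin{df}
Let $\delta:\cE\to\bbZ_M$. A pair $(u,Z)$ with $u\in\langle H^Z\rangle$ \emph{simulates $\delta$ to order $j$} if, for every
$\cW\subseteq\cE$ in which at most $j$ edges meet $Z$,
\[
\pi_{\bigcup\cW}(u)\in\bigl\langle\{\gamma\in H^Z:\partial\gamma=\delta\text{ on }\cW\}\bigr\rangle .
\]
\end{df}

By \eqref{eq-prod}, if $(u,Z)$ and $(u',Z')$ simulate $\delta$ and $\delta'$ to order $j$, then $(uu',Z\cup Z')$ simulates
$\delta+\delta'$ to order $j$.

For $x\in e$, let $D_j(x,e)$ be the set of vertices in $V$ reached by a non-backtracking walk in the incidence graph that
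begins $x,e$ and has length at most $2j+2$.

\begin{clm}\label{clm-sim}
Let $\cK$ be a set of at most $w$ edges, with union $K$. Suppose that $e\in\cE\setminus\cK$, $x\in e$, $0\le j\le w$ and
$b\in\tau^jH$. Then some pair $(u,Z)$ with $Z\subseteq D_j(x,e)\setminus K$ simulates $b\one_e$ to order $j$.
\end{clm}

\begin{proof}
Use induction on $j$. By \eqref{eq-free}, we can choose distinct $y_1,\dots,y_s\in e\setminus(K\cup\{x\})$. For $j=0$ take
$(1,\{y_1\})$. This works because $e\notin\cW$ when no edge of $\cW$ contains $y_1$.

Now assume the claim for $j<w$, and let $b=\tau b'$ with $b'\in\tau^jH$. No edge through $y_l$ belongs to $\cK$. Apply the
induction hypothesis to $e'$, $y_l$ and $-b'$, for each edge $e'\ne e$ through $y_l$, and multiply the results. This gives a
pair $(v_l,Z_l)$ that simulates
\[
-b'\sum_{e'\ni y_l,\ e'\ne e}\one_{e'}
\]
to order $j$. Put
\[
u_l=[b'\one_{y_l}]\,v_l,\qquad u=P(u_1,\dots,u_s),\qquad Z=\bigcup_l\,(Z_l\cup\{y_l\}).
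\]
Then $u\in\langle H^Z\rangle$ and $Z\subseteq D_{j+1}(x,e)\setminus K$.

The ball of radius $2w+4$ about $x$ in the incidence graph is a tree. Root it at $x$. The members of $Z_l$ are proper
descendants of $y_l$, at distance at most $2w+2$ from $x$. Hence an edge meeting $Z_l$ is different from $e$, and misses
$Z_{l'}\cup\{y_{l'}\}$ for all $l'\ne l$.

Suppose that at most $j+1$ edges of $\cW$ meet $Z$, and let $U=\bigcup\cW$. There are two cases.

\emph{Case 1: some $Z_l$ is met by $j+1$ edges of $\cW$.} Then no other edge of $\cW$ meets $Z$. So $e\notin\cW$, and
$\pi_U(u_{l'})=1$ for all $l'\ne l$. Therefore $\pi_U(u)=[0]$, and $\partial0$ agrees with $b\one_e$ on $\cW$.

\emph{Case 2: each $Z_l$ is met by at most $j$ edges of $\cW$.} Then each $\pi_U(u_l)$ lies in the subalgebra generated by
those $\gamma\in H^Z$ whose defect on $\cW$ is $b'\one_e$. Each argument of $t$ in the definition of $P$ is a product in which
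the number of factors is congruent to $\tau$ modulo $M$. By \eqref{eq-prod}, $\pi_U(u)$ lies in the subalgebra generated by
those $\gamma\in H^Z$ whose defect on $\cW$ is $\tau b'\one_e=b\one_e$.
\end{proof}

\begin{clm}\label{clm-hide}
Let $\cK$ be a set of at most $w$ edges, with union $K$, and let $\alpha\in(\tau^wH)^K$ solve these edges. There is $u\in F$
such that, whenever $\cK\subseteq\cW\subseteq\cE$ and $|\cW|\le w$,
\[
\pi_{\bigcup\cW}(u)\in\langle\Delta_\cW\rangle,
\]
where $\Delta_\cW$ is the set of $\beta\in H^V$ that agree with $\alpha$ on $K$ and solve all edges of $\cW$. Moreover, $u$ is
obtained from generators by products and applications of $P$.
\end{clm}

\begin{proof}
The map $\partial\alpha$ vanishes on $\cK$ and has values in $\tau^wH$. For each $e\notin\cK$, Claim~\ref{clm-sim} gives a pair
that simulates $-\partial\alpha(e)\one_e$ to order $w$. The product $(v,Z)$ of these pairs simulates $-\partial\alpha$ to order
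$w$, and $Z\cap K=\varnothing$. Take $u=[\alpha]v$. The last assertion follows from the construction.
\end{proof}

\subsection{The formulas}

Given $d$, put $M=2^{d\nu w+1}$ and $H_i=2^{i\nu w}\bbZ_M$ for $0\le i\le d$. Then $H_d=\{0,M/2\}$. Also
$H_i\subseteq\tau^wH_{i-1}$ for $i\ge1$ and each of our weights $\tau$.

\begin{clm}\label{clm-ind}
Let $\psi$ be a formula of $L^k(\cC)$ of depth at most $i\le d$, and let $\bar p$ list values in $X$ for its free variables.
Suppose that $\gamma\in(H_i)^V$ solves $e_0$ and the edges in the frame of $\bar p$. Then for all $c\in\bbZ_M$,
\[
\bbX_c\models\psi(\bar p)\quad\text{iff}\quad\bbX_{c+\gamma(x_0)}\models\psi(\gamma\cdot\bar p).
\]
\end{clm}

\begin{proof}
Use induction on $\psi$, for all $i$ at once. Atomic formulas are covered by Claim~\ref{clm-atom}, and negations and
conjunctions are immediate. Let $\cK$ consist of $e_0$ and the frame of $\bar p$, so that $|\cK|\le2k+1$. Put $K=\bigcup\cK$,
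$\alpha=\gamma_K$ and $c'=c+\gamma(x_0)$. Every $\beta$ that agrees with $\alpha$ on $K$ satisfies
$\beta\cdot\bar p=\gamma\cdot\bar p$ and $c+\beta(x_0)=c'$.

\emph{Counting quantifiers.} Let $O$ be an orbit of $\Gamma$ on $X$. By \eqref{eq-free}, there is $\beta_O\in(H_i)^V$ that agrees
with $\alpha$ on $K$ and solves the frame of $O$: add the edges one at a time, adjusting one fresh vertex of each. Letting
$\beta_O$ act on $O$, for every $O$, gives a permutation of $X$. By induction, it takes the witnesses of the quantifier in
$(\bbX_c,\bar p)$ onto those in $(\bbX_{c'},\gamma\cdot\bar p)$.

\emph{Preparation for calls.} For a CSP call, let $\cV$ be generated by $\langle B,\kappa\rangle$, where $\kappa\in\cC$ is a
polymorphism of the called template $\bbB$. For a rank call, we may assume that $\bbK$ is algebraically closed, and we let $\cV$
be the variety of affine spaces over $\bbK$. Put $H=H_{i-1}$ if the call counts towards depth. Otherwise $\tau=1$, and we put
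$H=H_i$. In both cases $H_i\subseteq\tau^wH$, so Claim~\ref{clm-hide} provides an element $u\in F$.

Let $\Gamma$ act on $Y=X^\ell\times I$, trivially on $I$. A constraint or matrix position of the call involves at most $k$ elements
of $X$. Their frames together with $\cK$ form a set $\cW$ of at most $w$ edges, which I call its \emph{window}. The induction
hypothesis applies to these elements and to every $\beta\in\Delta_\cW$.

\emph{CSP calls.} Let $\bbY$ and $\bbY'$ be the instances on $Y$ defined in $(\bbX_c,\bar p)$ and $(\bbX_{c'},\gamma\cdot\bar p)$.
Suppose that $g':\bbY'\to\bbB$. For $q\in Y$, let $\varepsilon_q:F\to\langle B,\kappa\rangle$ be the homomorphism with
$\varepsilon_q([\beta])=g'(\beta\cdot q)$. Define $g(q)=\varepsilon_q(u)$.

Consider a constraint $R(q_1,\dots,q_a)$ of $\bbY$, with window $\cW$, and let $U=\bigcup\cW$. The homomorphism
$\varepsilon=(\varepsilon_{q_1},\dots,\varepsilon_{q_a})$ satisfies $\varepsilon=\varepsilon\circ\pi_U$. For $\beta\in\Delta_\cW$,
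induction shows that $R(\beta\cdot q_1,\dots,\beta\cdot q_a)$ is a constraint of $\bbY'$, so $\varepsilon([\beta])\in R^\bbB$. Since
$\kappa$ preserves $R^\bbB$ and $\pi_U(u)\in\langle\Delta_\cW\rangle$, we get $\varepsilon(u)\in R^\bbB$. Thus $g:\bbY\to\bbB$. The
converse follows by exchanging the two sides and using $-\gamma$.

\emph{Rank calls.} Here $F$ consists of the elements of the group algebra $\bbK[\Gamma]$ with coefficient sum $1$. Its product is the
usual one, and $P$ is evaluation of the polynomial $p$. Write $u=\sum_\beta u_\beta[\beta]$.

First, $u^M=1$. In characteristic $2$ this holds because $u^M=\sum_\beta u_\beta^M[M\beta]=(\sum_\beta u_\beta)^M[0]$. In any other
characteristic, each character of $\Gamma$ sends the generators into $\Omega$, which is closed under products and under $p$. So each
character sends $u$ into $\Omega$. The characters separate the elements of $\bbK[\Gamma]$, so again $u^M=1$. It follows that the matrix
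$S$ by which $u$ acts on $\bbK^Y$ is invertible.

Let $N$ and $N'$ be the matrices defined in $(\bbX_c,\bar p)$ and $(\bbX_{c'},\gamma\cdot\bar p)$. For $q,q'\in Y$,
\begin{align*}
(SN)(q',q)&=\sum_\beta u_\beta\,N((-\beta)\cdot q',\,q),\\
(N'S)(q',q)&=\sum_\beta u_\beta\,N'(q',\,\beta\cdot q).
\end{align*}
Let $\cW$ be the window of $(q',q)$. Neither sum changes when $u$ is replaced by $\pi_{\bigcup\cW}(u)$. After this replacement, only
$\beta\in\Delta_\cW$ occur. Frames are constant on orbits, so $((-\beta)\cdot q',q)$ also has window $\cW$. By induction, the two sums
now agree term by term. Hence $SN=N'S$, and $N$ and $N'$ have the same rank.
\end{proof}

To finish, let $\gamma$ equal $M/2$ at $x_0$ and at one other vertex of $e_0$, and $0$ elsewhere. Then $\gamma\in(H_d)^V$, and $\gamma$
solves $e_0$. By Claim~\ref{clm-ind}, $\bbX_0$ and $\bbX_{M/2}$ satisfy the same sentences of depth at most $d$. By Claim~\ref{clm-sat},
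only the first has a solution. The hypergraph does not depend on $d$, so \eqref{eq-size} gives the bound $C^{d+1}$. This proves
Theorem~\ref{main}.

\section{Discussion}\label{sec-disc}

With unboundedly many rounds, $\CSP(\bbW)$ is easy. Given an instance, call the connected components of its $R_1$- and $R_2$-constraints
\emph{strands}. A solution sends each strand either to $2$ or into $\{0,1\}$. For an element $x$ and a set $Z$ of elements, let
$\Sigma(x,Z)$ be the following linear system over $\bbZ_2$. It contains the equations given by the $R_1$- and $R_2$-constraints on the
strand of $x$. It also contains $y=0$ for each $y$ in that strand that occurs in a constraint $T(z,y)$ with $z\in Z$. Define
\[
Z_0=\varnothing,\qquad Z_{j+1}=\{x:\Sigma(x,Z_j)\text{ has no solution}\}.
\]
These sets increase to a limit $Z_\infty$.

\begin{clm}\label{clm-alg}
The instance has a solution iff no $E$-constraint has both entries in $Z_\infty$.
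\end{clm}

\begin{proof}
By induction on $j$, every solution is constantly $2$ on $Z_j$. So the condition is necessary. Conversely, assign $2$ on $Z_\infty$, and
on each remaining strand use a solution of its system $\Sigma(x,Z_\infty)$. This satisfies all $R_1$-, $R_2$- and $T$-constraints. If the
condition holds, it also satisfies the $E$-constraints.
\end{proof}

Without $T$ we have $Z_\infty=Z_1$, which is why one round suffices for Willard's template. Linking his ``pyramids'' into a long chain by
$T$-constraints would not prove Theorem~\ref{main} either. Suppose that each strand receives $T$-constraints from boundedly many others.
Then one round of calls with parameters tabulates which subsets of those strands force it to $2$. An ordinary fixed point then computes
$Z_\infty$, however slowly the sets $Z_j$ grow.

\begin{proof}[Proof of Corollary~\ref{cor}]
I use the standard translation of FPC into counting logic \cite{otto}. For each FPC formula there is a $k$ with the following property.
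Once the size of the input and the values of the free number variables are fixed, the formula is equivalent to a $k$-variable formula
without calls. The two instances of Theorem~\ref{main} have the same size, so this translation applies to both at once.

(1) An FPC reduction to $\CSP(\bbB)$ builds its output on a definable subset of $X^\ell\times I$, possibly modulo a definable equivalence
relation. Here $I$ is a finite set of tuples of numbers. Add the equality relation to $\bbB$ to express the equivalence; this preserves all
polymorphisms. Solvability of the output is then a sentence of depth $1$, contrary to Theorem~\ref{main}.

For the digraph, let $R$ be the Cartesian product of the four relations of $\bbW$. As in \cite{wil}, the construction of Bul\'in, Deli\'c,
Jackson and Niven \cite[Lemma~3.6 and Theorem~5.1]{bdjn} gives a finite digraph $\bbH$ with a ternary WNU polymorphism in which $R$ is
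pp-definable. Each relation of $\bbW$ is a projection of $R$. So replacing constraints by fixed gadgets is an FPC reduction from
$\CSP(\bbW)$ to $\Hom(\bbH)$. The assertion follows because FPC reductions compose.

(2) Solvability over $\bbZ_2$ is expressed by comparing two ranks, so Claim~\ref{clm-alg} defines $\CSP(\bbW)$ in rank logic. Now take a
sentence with no rank operator inside a fixed-point operator. Translate its fixed points as above. Replace its rank operators by rank calls,
using disjunctions over the possible values of numerical terms, including the prime. The number of variables and the depth of the result are
bounded independently of the input size. By Theorem~\ref{main}, the sentence does not define $\CSP(\bbW)$.
\end{proof}

Three elements are the fewest possible, since a two-element template with a WNU polymorphism has bounded width or is affine.

The theorem does have limits. It does not cover calls to infinite templates, such as linear equations over $\bbZ$; finiteness is used in
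Claim~\ref{clm-cube}. It also leaves a gap between the logarithmic lower bound on depth and the linear upper bound given by
Claim~\ref{clm-alg}. I do not know the true order of growth.

\end{document}
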